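# The Riemannian conjugate subgradient method with exact line search can fail from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate subgradient method of Tang, Liang and Chen, like its Euclidean model due to Bethke, Griewank and Walther, has a conditional guarantee: if the iterates have a single cluster point, that point is Clarke stationary. We show that, with exact line search along geodesics, the condition cannot be removed even after discarding a null set of starting points. On every complete Riemannian surface with positive injectivity radius, we construct a maximum of two $C^\infty$ functions and a compact sublevel set $\Omega$ with nonempty interior. On $\Omega$ the function is geodesically quasiconvex, and its minimizer is its only stationary point. From almost every starting point in $\Omega$, the iterates have exactly four cluster points, none of them stationary. In the Euclidean plane, $\Omega$ can be replaced by the whole plane. On the sphere, the example disproves the assertion of Tang, Liang and Chen that zero lies in the convex hull of the subdifferentials at the cluster points. The failure is caused by a stable resonance in the number of null steps.

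## 1 Introduction

We study the problem

$$\min_{x\in\mathcal M} f(x),$$

where $\mathcal M$ is a complete Riemannian manifold and $f$ is semismooth.

For smooth objectives, the Fletcher–Reeves method [7] needs no restarts to approach stationarity. With a Lipschitz gradient, a bounded sublevel set and exact line search, it has a stationary cluster point from every starting point [12, 19]. Al-Baali [1] extended this to inexact line searches. Ring and Wirth [13] and Sato and Iwai [15] gave Riemannian versions.

Conjugate subgradient methods originate with Wolfe [17] and Lemaréchal [8]. Bethke, Griewank and Walther [3] introduced a version without restarts for semismooth functions. It is a rescaled Fletcher–Reeves method when $f$ is smooth, and it can converge only to Clarke stationary points. Tang, Liang and Chen [16] carried it over to manifolds and stated two results for bounded sublevel sets.

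1. If the run terminates, or has a unique cluster point, then that point is stationary [16, Theorem 4.1].
2. If $\mathcal M$ is embedded in a Euclidean space and $X_*$ is the cluster set of an infinite run, then [16, Theorem 4.2]
$$0\in\operatorname{conv}\bigcup_{x\in X_*}\partial f(x).\tag{1.1}$$

Neither statement guarantees a stationary cluster point in general. One might hope to obtain one by assuming quasiconvexity, allowing only the simplest kinks, and choosing the starting point at random.

We show that these three measures together do not suffice. Theorem 4.1 gives, on every complete surface with positive injectivity radius, a maximum of two smooth functions that is quasiconvex on a sublevel set $\Omega$ and has only one stationary point there. With exact line search along geodesics, almost every run started in $\Omega$ circulates forever among four nonstationary cluster points. Thus the hypothesis of the first statement holds only on a null subset of $\Omega$. The second statement fails on the sphere (Corollary 4.1). Corollary 4.2 extends the failure to Euclidean spaces and spheres of higher dimension, without quasiconvexity and for the line search that takes the shortest admissible step.

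Counterexamples are known for several related methods. Powell [12] made the Polak–Ribière method cycle, and Lucambio Pérez and Prudente [9] showed that vector versions of Fletcher–Reeves can fail under the standard Wolfe conditions. Nonsmooth examples include those for gradient descent [2, 17], the subgradient method [6, 14] and BFGS [18]. We know of no earlier result giving failure from almost every starting point for the method of [3, 16]. Like Bolte and Pauwels [4], we define the objective through nested convex sets. Xie [18] also repeats a failing configuration at shrinking scales, obtaining a sequence of bad starting points.

Our sublevel sets are geodesic quadrilaterals that rotate as they shrink. At a vertex, null steps turn the search direction until it passes the next side. The overshoot determines the decrease of $f$ along that side, and this decrease affects the next overshoot. The rotation makes the feedback contracting. The numbers of null steps then lock into an arithmetic progression, and the decreases become too small to cross a certain level. This resembles the phase stability principle of Veksler and McMillan for particle accelerators [10]. The resulting barrier stops every run that arrives with a sufficiently short search direction. A random placement of infinitely many barriers then stops almost every run.

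Section 2 fixes the method and the geometry. Section 3 builds the barriers, Section 4 assembles the objective, and Section 5 concludes.

## 2 Preliminaries

Except in Corollary 4.2, $\mathcal M$ is a complete connected smooth Riemannian surface with injectivity radius $\operatorname{Inj}(\mathcal M)>0$. We write $\partial f$ for the Clarke subdifferential and call $x$ *stationary* if $0\in\partial f(x)$. Our objectives are locally maxima of finitely many smooth functions. Such a function is semismooth, $\partial f(x)$ is the convex hull of the active gradients, and $f'(x;v)=\max_{g\in\partial f(x)}\langle g,v\rangle$ [5, 11].

**The method.** Start from $x_1$ and $\eta_1=-g_1$, where $g_1$ is the shortest element of $\partial f(x_1)$. This choice matters only on a null set. While $\eta_k\ne0$, perform the following steps.

1. Put $\gamma_k(t)=\exp_{x_k}(t\eta_k)$ and $\phi_k=f\circ\gamma_k$ for $|t|\|\eta_k\|<\operatorname{Inj}(\mathcal M)$. Consider the condition
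$$(\phi_k)'_-(t)\le0\le(\phi_k)'_+(t).\tag{2.1}$$
If it holds at $0$, take $t_k=0$, a *null step*. Otherwise take an *admissible* $t_k$, meaning one that satisfies (2.1) and $\phi_k(t_k)<\phi_k(0)$.
2. Put $x_{k+1}=\gamma_k(t_k)$ and $\bar\eta_k=\gamma_k'(t_k)$. Choose $\tilde g_{k+1}\in\partial f(x_{k+1})$ orthogonal to $\bar\eta_k$.
3. Let $\eta_{k+1}$ be the shortest vector of the segment $[-\tilde g_{k+1},\bar\eta_k]$.

We fix once and for all a Borel rule, depending only on $x_k,\eta_k,\phi_k$, for choosing among admissible steps. Taking the least $|t_k|$ is one example.

**Remark 2.1.** This is Algorithm 1 of [16] with the exponential map and line search tolerance zero. The analysis in [16, Lemma 4.4] likewise uses (2.1) exactly. For our objectives a step satisfying (2.1) always exists, so the modification in Case 2 of [16, Section 3.1] is not needed. Also, $\tilde g_{k+1}$ is unique, so it is the subgradient selected in [16]. Every isometric transport satisfying the locking condition gives the same $\bar\eta_k$.

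Put $d_k=\eta_k/\|\eta_k\|^2$ and $\bar d_k=\bar\eta_k/\|\eta_k\|^2$. When $\tilde g_{k+1}\neq0$, orthogonality turns Step 3 into

$$d_{k+1}=\bar d_k-\frac{\tilde g_{k+1}}{\|\tilde g_{k+1}\|^2},\qquad \|d_{k+1}\|^2=\|d_k\|^2+\frac1{\|\tilde g_{k+1}\|^2};\tag{2.2}$$

compare [16, Lemmas 4.1 and 4.2].

**Nests.** We work in a small strongly convex ball $U\subset\mathcal M$, or in $\mathbb R^2$. Let $(C_z)_{z\in Z}$ be convex geodesic quadrilaterals indexed by an open interval. Assume that their vertices $p_i(z)$, $i\in\mathbb Z/4$, are smooth in $z$, and that their exterior angles $\Phi_i$ lie in $(0,\pi)$. An *orientation* is one of the two cyclic orders of the vertices. Side $i$ runs from $p_i$ to $p_{i+1}$.

At $p_i$, let $\nu_i(\theta)$ be the outer unit normal of side $i-1$, turned through the angle $\theta$ toward that of side $i$. A prime denotes $d/dz$ and a dot denotes $d/d\theta$. Set

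$$\tau_i=\dot\nu_i,\qquad w_i(\theta)=\langle p_i',\nu_i(\theta)\rangle,\qquad A_i=w_i(0),\qquad B_i=w_i(\Phi_i).$$

The vectors $\tau_i(0)$ and $\tau_i(\Phi_i)$ are the forward tangents of the two sides at $p_i$. Moreover,

$$w_i(\theta)=\frac{A_i\sin(\Phi_i-\theta)+B_i\sin\theta}{\sin\Phi_i},\qquad \ddot w_i=-w_i.\tag{2.3}$$

The family is a *nest* if all $A_i$ and $B_i$ are positive. The outward normal speed $y_i$ of side $i$ solves the scalar Jacobi equation along that side, with end values $B_i$ and $A_{i+1}$. There are no conjugate points on the side, so $y_i>0$. Hence the quadrilaterals of a nest increase strictly with $z$.

We say that $f$ *carries* the nest if $\{f\le z\}=C_z$ for $z\in Z$. Near an interior point of a side, $f$ is then smooth, and its gradient is the outer unit normal divided by $y_i$. Near a vertex, $f$ is the maximum of the two smooth functions whose level curves are the prolonged adjacent sides. Consequently,

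$$\partial f(p_i)=\Big[\frac{\nu_i(0)}{A_i},\frac{\nu_i(\Phi_i)}{B_i}\Big]=\Big\{\frac{\nu_i(\theta)}{w_i(\theta)}:0\le\theta\le\Phi_i\Big\}.\tag{2.4}$$

In particular, no point of $\partial C_z$ is stationary. At such a point, (2.1) says that the search geodesic supports $C_z$. By convexity, this holds exactly when the point minimizes $f$ along the search geodesic.

Let $J_i$ be the value at $p_{i+1}$ of the scalar Jacobi field along side $i$ with value $0$ and derivative $1$ at $p_i$. In the plane, $J_i$ is the length of the side. We shall use the following smooth functions of $z$:

$$c_i=\int_0^{\Phi_i}\frac{d\theta}{w_i(\theta)},\qquad \rho_i=\frac{\dot w_{i+1}(0)-\dot w_i(\Phi_i)}2,\qquad \kappa_i=\frac{B_i}{A_{i+1}},\qquad L_i=\kappa_iJ_i.\tag{2.5}$$

## 3 Traps for the conjugate subgradient method

In Sections 3.1–3.3, $f$ carries a nest $(C_z)_{z\in Z}$, and the current level lies in a compact interval $Z_0\subset Z$. Constants in $O(\cdot)$ depend only on the nest and $Z_0$.

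### 3.1 Search direction

We first count the updates made at a vertex.

**Lemma 3.1.** *Suppose that the run is at $p_i(z)$ with incoming vector $\bar d=r_0\tau_i(\theta_0)$, where $0\le\theta_0\le\Phi_i$ and $r_0$ is sufficiently large. Put $I=r_0+\dot w_i(\theta_0)/2$. After a finite number $N\ge1$ of updates (2.2), the run leaves the vertex with vector $r_N\tau_i(\Phi_i+\epsilon)$, where*

$$0<\epsilon\le \frac{B_i}I+O(I^{-2}),\qquad r_N+\frac{\dot w_i(\Phi_i)}2=I+O(I^{-1}),$$

$$N=I\int_{\theta_0}^{\Phi_i+\epsilon}\frac{d\theta}{w_i(\theta)}+O(I^{-1}).$$

*Proof.* Drop the index $i$. By (2.4), the subgradient orthogonal to $\tau(\theta_l)$ is $\nu(\theta_l)/w(\theta_l)$. Thus (2.2) becomes

$$r_{l+1}=\sqrt{r_l^2+w(\theta_l)^2},\qquad \Delta_l:=\theta_{l+1}-\theta_l=\arctan\frac{w(\theta_l)}{r_l}.$$

For large $r_0$, the next step is null exactly when $\theta_{l+1}\le\Phi$.

The function $w$ lies between positive constants on a fixed neighborhood of $[0,\Phi]$. Since $r_{l+1}-r_l=w(\theta_l)\tan(\Delta_l/2)$ and the total turning is bounded, we have $r_l=r_0+O(1)$ throughout the visit. Hence $\Delta_l$ is of order $1/I$, and $N=O(I)$. The inequality $\epsilon\le\Delta_{N-1}$ gives the first estimate.

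Taylor's formula, with $w$ evaluated at $\theta_l$, gives

$$\Delta_l=\frac w{r_l}+O(I^{-3}),\qquad r_{l+1}-r_l=\frac{w^2}{2r_l}+O(I^{-3}),$$

$$\dot w(\theta_{l+1})-\dot w(\theta_l)=-\frac{w^2}{r_l}+O(I^{-2}).$$

Therefore $r_l+\dot w(\theta_l)/2$ changes by $O(I^{-2})$ per update, and equals $I+O(I^{-1})$ throughout the visit. This proves the second estimate. It also gives

$$\int_{\theta_l}^{\theta_{l+1}}\frac{d\theta}{w}
=\frac1{r_l}-\frac{\dot w(\theta_l)}{2r_l^2}+O(I^{-3})
=\frac1I+O(I^{-3}).$$

Sum over $l<N$ and multiply by $I$. ∎

### 3.2 Line search

**Lemma 3.2.** *Let $x\ne p_{i+1}(z)$ lie on side $i$ of $C_z$. Suppose that the search direction is the forward tangent turned inward through a sufficiently small angle $\epsilon>0$. Then the line search ends at a vertex $p_{i+1}(z^+)$ with incoming direction $\tau_{i+1}(\theta^+)$, where $0<z-z^+=O(\epsilon)$ and $0<\theta^+=O(\epsilon)$. If $x=p_i(z)$, then*

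$$z^+=z-\frac{J_i}{A_{i+1}}\epsilon+O(\epsilon^2),\qquad \theta^+=\kappa_i\epsilon+O(\epsilon^2).$$

*Proof.* The curve $p_{i+1}(\cdot)$ is transverse to side $i$, because $A_{i+1}>0$. By the implicit function theorem, the search geodesic meets it at a level $z^+$ and angle $\theta^+$ that depend smoothly on $(z,x,\epsilon)$. At $\epsilon=0$ they equal $z$ and $0$. This argument applies on the closed side, so all estimates are uniform in $x$.

Use Fermi coordinates along the prolonged side, with arclength $\lambda$ measured from $x$ and with $p_{i+1}(z)$ at $\lambda=\ell$. Let $J$ be the Jacobi field with $J(0)=0$ and $J_\lambda(0)=1$, and write $y=y_i$. To first order, the outward displacement of the search geodesic is $-\epsilon J$, and that of side $i$ at level $z^+$ is $(z^+-z)y$. Equating them at the endpoint gives

$$z^+-z=-\epsilon J(\ell)/y(\ell)+O(\epsilon^2).$$

Comparing slopes, and using that the Wronskian is constant, gives

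$$\theta^+=\epsilon J_\lambda(\ell)+(z^+-z)y_\lambda(\ell)+O(\epsilon^2)
=\epsilon\,\frac{y(0)}{y(\ell)}+O(\epsilon^2).$$

In particular $0<\theta^+<\Phi_{i+1}$. The geodesic therefore meets $C_{z^+}$ only at $p_{i+1}(z^+)$, which is the unique minimizer along it. Finally, $y(\ell)=A_{i+1}$, and $y(0)=B_i$ when $x=p_i$. ∎

### 3.3 Phase locking

Suppose that $k\ge2$, $f(x_k)\in Z_0$ and $\|d_{k-1}\|$ is large. The incoming vector is orthogonal to a subgradient. For one of the two orientations, it is therefore either a forward tangent at an interior point of a side, or of the form in Lemma 3.1. In the first case, (2.2) turns it slightly inward and Lemma 3.2 brings the run to a vertex.

Since $\|d_k\|$ increases with $k$, the two lemmas now apply alternately. Thus **the run visits the four vertices cyclically, in a fixed orientation, as long as its level remains in $Z_0$.**

Number these visits $j=0,1,\dots$. Let $z_j$ be the level at visit $j$, and let $I_j,N_j,\epsilon_j$ be the quantities in Lemma 3.1. A subscript $j$ on $A,B,c,\rho,\kappa,L$ now means evaluation at the vertex and level of that visit. Define the normalized overshoot $\delta_j=I_j\epsilon_j/B_j$. The lemmas give

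$$0<\delta_j\le1+O(I_j^{-1}),\qquad I_{j+1}=I_j+\rho_j+O(I_j^{-1}),\tag{3.1}$$

$$z_{j+1}=z_j-\frac{L_j\delta_j}{I_j}+O(I_j^{-2}).\tag{3.2}$$

For $j\ge1$, the arrival angle $\theta$ satisfies $I_j\theta/A_j=\kappa_{j-1}^2\delta_{j-1}+O(I_j^{-1})$. Expanding the integral in Lemma 3.1 at both ends yields

$$N_j=c_jI_j-\kappa_{j-1}^2\delta_{j-1}+\delta_j+O(I_j^{-1}).\tag{3.3}$$

The argument below rests on the fact that $N_j$ is an integer.

**Definition 3.1.** A compact interval $T\subset Z$ is a *trap* for an orientation if the following hold on $T$.

- **(T1)** The functions $c_i=c$ and $\rho_i=\rho>0$ do not depend on $i$.
- **(T2)** For some integer $m$, the function $u=m-c\rho$ satisfies $u'>0$ and $u(T)=[-1,1]$.
- **(T3)** For every $i$, we have $\kappa_i^2\le\frac1{50}$, $|1+c'L_i|\le\frac1{50}$ and $u'L_i\le\frac35\rho$.

These conditions are invariant under increasing affine changes of $z$ and constant rescalings of the metric.

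**Proposition 3.1.** *Let $z_a<z_b<z_c$ lie in $Z$, and suppose that $(z_a,z_b)$ contains a trap for each orientation. There is a number $R$, depending only on the nest and these levels, with the following property. If a run satisfies*

$$f(x_k)\in[z_b,z_c],\qquad \|d_{k-1}\|\ge R$$

*for some $k\ge2$, then $f(x_l)>z_a$ for all $l$.*

*Proof.* Take $Z_0=[z_a,z_c]$, and let $T$ be the trap for the orientation of the run. We have $I_j\ge R-O(1)$, and each step lowers the level by $O(1/R)$. Let $z^\circ\in T$ satisfy $u(z^\circ)=3/4$. If the level always exceeds $z^\circ$, we are done.

Otherwise let $j_0$ be the first visit with $z_{j_0}\le z^\circ$, and write $u_j=u(z_j)$. For large $R$ we have $j_0\ge2$, $z_{j_0-1}\in T$ and $0.7\le u_{j_0}\le0.75$.

Suppose that $j\ge j_0$, $z_j\in T$ and $u_j>0$. For large $R$, both $z_{j-1}$ and $z_{j+1}$ then lie in $T$. With coefficients evaluated at $z_j$, equations (3.1) and (3.2) give

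$$c(z_{j+1})I_{j+1}-c(z_j)I_j=c\rho-c'L_j\delta_j+O(I_j^{-1}),$$

$$u_{j+1}I_{j+1}-u_jI_j=\rho u_j-u'L_j\delta_j+O(I_j^{-1}).$$

Subtracting two consecutive instances of (3.3), we obtain

$$\delta_{j+1}=(N_{j+1}-N_j-m)+u_j+(1+c'L_j+\kappa_j^2)\delta_j-\kappa_{j-1}^2\delta_{j-1}+O(I_j^{-1}).$$

By (T3), there is a constant $K>0$, independent of the run and of $R$, such that $0<\delta_{j+1}\le1+K/I_j$ and

$$\delta_{j+1}\equiv u_j+e_j\pmod 1,\qquad |e_j|\le\frac{2\delta_j+\delta_{j-1}}{50}+\frac K{I_j},\tag{3.4}$$

$$I_{j+1}u_{j+1}\ge I_ju_j+\rho\Big(u_j-\frac35\delta_j-\frac K{I_j}\Big).\tag{3.5}$$

We prove by induction that, for every $j\ge j_0$,

$$z_j\in T,\qquad I_ju_j\ge10K,\qquad \delta_j\le\tfrac32u_j,\qquad \delta_{j-1}\le2u_j.\tag{3.6}$$

For large $R$ this holds at $j_0$, because $u_{j_0}\ge0.7$ and both overshoots are at most $1.05$.

Assume (3.6) at $j$. Then $K/I_j\le u_j/10$, so (3.5) gives $I_{j+1}u_{j+1}\ge I_ju_j$. For large $R$, (3.1) now implies $u_{j+1}\ge\frac45u_j$. Next, (3.4) gives $|e_j|\le u_j/5$. Since $u_j\le3/4$, we have

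$$\tfrac45u_j\le u_j+e_j\le\tfrac9{10},\qquad 0<\delta_{j+1}\le1+\tfrac1{10}u_j.$$

The integer $\delta_{j+1}-u_j-e_j$ thus lies in $(-1,1)$, and so it is zero. It follows that

$$\delta_{j+1}\le\tfrac65u_j\le\tfrac32u_{j+1},\qquad \delta_j\le\tfrac32u_j\le2u_{j+1}.$$

This proves (3.6) at $j+1$. Hence the level never leaves $T$. ∎

The proof shows that $N_{j+1}=N_j+m$ after capture. Capture requires no condition on the initial overshoot.

### 3.4 Existence of traps

**Lemma 3.3.** *There is a Euclidean nest of concentric squares, indexed by their half-side $s$ and not rotating near either end of its parameter interval, with the following property. There are a compact inner interval $S$ and a smooth function $z(s)$ with positive derivative such that, for every metric sufficiently $C^\infty$-close to the Euclidean one, the vertex curves can be modified away from the ends to give a geodesic nest for which $z(S)$ is a trap in the parameter $z$. Either orientation can be prescribed.*

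*Proof.* **The Euclidean metric.** Rotate the square $[-s,s]^2$ through an angle $\alpha(s)$, and put $\sigma=-s\,d\alpha/ds$. For the counterclockwise orientation and any increasing parametrization $s=s(z)$,

$$A_i=s'(1+\sigma),\qquad B_i=s'(1-\sigma).$$

This is a nest when $|\sigma|<1$. Formula (2.5) gives

$$\rho=s',\qquad c=\frac{a(\sigma)}{s'},\qquad \kappa=\frac{1-\sigma}{1+\sigma},\qquad L=2s\kappa,$$

where

$$a(\sigma)=\int_0^{\pi/2}\frac{d\theta}{(1+\sigma)\cos\theta+(1-\sigma)\sin\theta}
=\sqrt2\int_0^{\pi/4}\frac{\cos v\,dv}{\cos^2v-\sigma^2\sin^2v}.$$

On $(0,1)$, the function $a$ has positive derivative, and $a(\sigma)\to\infty$ as $\sigma\to1$. Choose an integer $m$ so large that $a\in[m-2,m+2]$ corresponds to values $\sigma\in(0,1)$ with $\kappa^2<1/100$. On this interval, regard $\sigma$ and $\kappa$ as functions of $a$, and solve

$$\frac{ds}{da}=-4\kappa s,\qquad \frac{dz}{da}=-4\kappa as,\qquad s>0.$$

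Then $\rho=1/a$, $c=a^2$ and $u=m-a$. Consequently,

$$c'L=-1,\qquad u'L=\rho/2.\tag{3.7}$$

Thus $\{|u|\le1\}$ is a trap, and all inequalities in (T3) are strict. Extend $\sigma(s)$ smoothly to vanish near the ends of a larger interval, keeping $0\le\sigma<1$, and integrate to obtain $\alpha$. Extend $z(s)$ with positive derivative.

**Nearby metrics.** Keep the functions $c(z)$ and $\rho(z)$ just constructed. By (2.3), the eight equations

$$c_i=c(z),\qquad \rho_i=\rho(z)\qquad(i\in\mathbb Z/4)\tag{3.8}$$

involve only $z$, the angles $\Phi_i$ and the eight unknowns $A_i,B_i$. At the Euclidean solution, a vector $(\hat A_i,\hat B_i)$ in the kernel of their linearization satisfies

$$P\hat A_i+Q\hat B_i=0,\qquad \hat A_i+\hat B_{i+1}=0,$$

where

$$P=\int_0^{\pi/2}\frac{\cos\theta}{w^2}\,d\theta,\qquad Q=\int_0^{\pi/2}\frac{\sin\theta}{w^2}\,d\theta.$$

Since $A_i>B_i$, we have $w(\theta)>w(\pi/2-\theta)$ for $0\le\theta<\pi/4$. Pairing these two angles shows that $Q>P>0$. The cyclic relations $\hat B_{i+1}=(Q/P)\hat B_i$ therefore force the kernel to be zero.

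By the implicit function theorem and compactness, (3.8) determines smooth functions $A_i(z,\Phi)$ and $B_i(z,\Phi)$ for $|u(z)|\le2$ and angles near $\pi/2$. For a nearby metric, consider the equations

$$\langle p_i',\nu_i(0)\rangle=A_i(z,\Phi),\qquad \langle p_i',\nu_i(\Phi_i)\rangle=B_i(z,\Phi),$$

where the normals and angles are those of the geodesic quadrilateral with vertices $p_i$. The two normals are independent, so this is a smooth ordinary differential equation for the vertices.

Use the Euclidean initial value. By continuous dependence, the solution exists on $\{|u|\le2\}$ and tends in $C^1$ to the Euclidean solution as the metric tends to the Euclidean metric. It satisfies (T1) and (T2) exactly, and (T3) by continuity.

On the collars $1<|u|<2$, join this solution to the original vertex curves with fixed cutoff functions. The change is $C^1$-small, so the result is a nest. Reflection gives the other orientation. ∎

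## 4 Nonconvergence analysis

Proposition 3.1 applies to a run that lands above a pair of traps with $\|d\|$ large. By (2.2), one iterate in a region of very small subgradients makes $\|d\|$ large. We place such a region above each pair of traps, and use random translations to make it unlikely that a run always jumps past them.

Give $\Xi=\{1,2,3\}^{\mathbb N}$ the uniform product probability.

**Lemma 4.1.** *There are numbers $0<s_4<s_3<s_2<s_1<1$ with $2s_2<s_1$, a smooth positive function $\psi$ on $[2q,2s_2]$, where $q=s_4/4$, and for each $\xi\in\Xi$ a nest $(C_s)_{0<s<3}$ in $U$ shrinking to a point $x_*$, with the following properties. For $n\ge0$, put*

$$[\underline s_{2n+1},\bar s_{2n+1}]=q^n[s_1,1],\qquad [\underline s_{2n+2},\bar s_{2n+2}]=q^n[s_3,s_2].$$

*(a) For $s\ge\bar s_l$, the set $C_s$ depends only on $\xi_1,\dots,\xi_{l-1}$.*

*(b) Given $\xi_1,\dots,\xi_{l-1}$, no geodesic chord of $C_1$ meets all three possible sets $C_{\underline s_l}$.*

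*(c) Parametrize the nest over $q^n(2q,2s_2)$ by $z$, with $dz/ds$ a positive constant multiple of $\psi(q^{-n}s)$. Then the part over $q^n(s_4,s_3)$ contains a trap for each orientation.*

*Proof.* We first use Euclidean squares of half-side $s$.

A *switch* is a family of parallel squares, $1/100\le s\le1$, with centers $\mu(s)e$. Here $e$ is one of three unit vectors at mutual angles $2\pi/3$. The smooth function $\mu$ equals $0$ near $1$, equals $1/2$ near $1/100$, and satisfies $|d\mu/ds|\le2/3$. All normal speeds are at least $1/3$. The three final squares lie within $\sqrt2/100$ of the vertices of an equilateral triangle of width $3/4$. No line meets all three, and the same holds for geodesic chords in any sufficiently close metric.

Take $s_1=10^{-2}$, $s_2=10^{-3}$ and $s_3=10^{-5}$. A *block* consists of a switch on $[s_1,1]$, a scaled switch on $[s_3,s_2]$, and scaled copies of the two oppositely oriented nests of Lemma 3.3 inside $(s_4,s_3)$. We choose $s_4$ small enough to accommodate these copies. On the rest of $[q,1]$, the squares shrink without translation or rotation. The pieces join smoothly. Choose $\psi$ equal to $dz/ds$ on the two trap intervals.

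Concatenate similar copies of blocks on the intervals $[q^{n+1},q^n]$, using $\xi_l$ in switch $l$. Continue by concentric parallel squares for $1\le s<3$.

Place this picture in normal coordinates at the center of $U$, at a sufficiently small scale, and join consecutive vertices by geodesics. After rescaling, the metric is as close to Euclidean in $C^\infty$ as we wish. Rescaling a smaller block to unit size only decreases the derivatives of the metric, and there are just nine model blocks. One choice of scale therefore preserves the nest property and (b), and permits the corrections of Lemma 3.3, in all blocks at once. These corrections give (c). Each depends only on the preceding switches, so (a) holds. ∎

Put $\Omega=C_1$, which does not depend on $\xi$. Define $h=s$ on $\partial C_s$, and $h(x_*)=0$.

**Lemma 4.2.** *There is a continuous function $\chi$ on $[0,3)$, independent of $\xi$, that vanishes at $0$, is smooth with positive derivative on $(0,2)$, and is constant on $[2,3)$, such that the following hold. For every $\xi$, let $f_\xi=\chi\circ h$, extended to $\mathcal M$ by the constant $\chi(2)$.*

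*(a) The function $f_\xi$ is a maximum of two $C^\infty$ functions, both constant outside $C_{5/2}$, and $\partial f_\xi(x_*)=\{0\}$.*

*(b) If a run has indices $2\le k<l$ with*

$$h(x_k)\in q^n[s_1,1],\qquad h(x_l)\in q^n[s_3,s_2],$$

*then $h>q^ns_4$ at all its iterates.*

*Proof.* For $n\ge0$, choose a smooth function $\psi_n\ge0$ that is positive exactly on $(q,2)$, equals $\psi$ on $[2q,2s_2]$, and equals a constant $\varepsilon_n>0$ on $[s_1,1]$. Put

$$\Psi_n(s)=\int_0^{q^{-n}s}\psi_n(v)\,dv,\qquad F_n=\Psi_n\circ h.$$

The function $F_n$ vanishes on $C_{q^{n+1}}$ and is constant outside $C_{2q^n}$. By Lemma 4.1(a), it depends on only finitely many coordinates of $\xi$.

Over $q^n(2q,2s_2)$, the function $F_n$ is determined by $\psi$ up to an additive constant. Apply Proposition 3.1 to this part of the nest, with the levels corresponding to $q^ns_4$, $q^ns_3$ and $q^ns_2$. It gives a threshold $R_n$ independent of $\varepsilon_n$, which we take valid for all $\xi$. Now choose $\varepsilon_n$ so small that, for every $\xi$,

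$$\|g\|\le1/R_n\quad\text{whenever }g\in\partial F_n(x)\text{ and }h(x)\in q^n[s_1,1].\tag{4.1}$$

Let $S_1$ and $S_2$ be the unions of the odd and even closed sides of the nest. We construct smooth functions $F_n^{(1)},F_n^{(2)}$ such that

$$0\le F_n^{(b)}\le F_n,\qquad F_n^{(b)}=F_n\ \text{ on }S_b\cup(\mathcal M\setminus C_{5/2}).\tag{4.2}$$

Near a vertex with $q^{n+1}\le h\le2q^n$, write $h=\max(h_1,h_2)$, where $h_b$ is smooth and belongs to the side in $S_b$. There we take $\Psi_n\circ h_b$. Near any other point, $F_n$ is smooth and we take $F_n$ itself. A partition of unity preserves (4.2). Fix one such pair for each of the finitely many relevant choices of coordinates of $\xi$.

Let $\beta_0=1$. For $n\ge1$, choose $\beta_n>0$ with $\beta_n\|F_n^{(b)}\|_{C^n}\le2^{-n}$ for both $b$ and all $\xi$. Set

$$\chi=\sum_{n\ge0}\beta_n\Psi_n,\qquad f^{(b)}=\sum_{n\ge0}\beta_nF_n^{(b)}.$$

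The last series converges with all derivatives, and (4.2) gives $f_\xi=\max(f^{(1)},f^{(2)})$. Every summand vanishes near $x_*$, so both gradients vanish there. The intervals $(q^{n+1},2q^n)$ form a locally finite cover of $(0,2)$, so $\chi$ has the stated properties. This proves (a).

For $2q^{n+1}<h\le q^n$, only the $n$th summand has a nonzero derivative, and $f_\xi=\beta_nF_n+\text{const}$. Multiplying the objective by $\beta_n$ divides the vectors $d$ by $\beta_n$. The threshold for $f_\xi$ is therefore $R_n/\beta_n$. Under the hypotheses of (b), equations (2.2) and (4.1) give

$$\|d_{l-1}\|\ge\|d_k\|\ge1/\|\tilde g_k\|\ge R_n/\beta_n.$$

Proposition 3.1 proves (b). ∎

Say that a run *skips* switch $l$ if $x_k\notin C_{\bar s_l}$ and $x_{k+1}\in C_{\underline s_l}$ for some $k$.

**Lemma 4.3.** *For almost every $\xi$, the following holds for almost every $x_1\in\Omega$: there are infinitely many $n$ such that the run for $f_\xi$ skips neither switch $2n+1$ nor switch $2n+2$.*

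*Proof.* Fix $x_1$ and condition on $\xi_1,\dots,\xi_{l-1}$. This determines $C_{\bar s_l}$ and, since $\chi$ is independent of $\xi$, the function $f_\xi$ outside it. If $x_1\in C_{\bar s_l}$, switch $l$ is not skipped.

Otherwise, the run is determined until a search geodesic first meets $C_{\bar s_l}$, and that geodesic is determined too, if it exists. Each step minimizes $f_\xi$ along its search geodesic. Switch $l$ is therefore skipped exactly when this first geodesic exists and meets $C_{\underline s_l}$. The event depends only on $\xi_1,\dots,\xi_l$, and by Lemma 4.1(b) its conditional probability is at most $2/3$.

Given all earlier choices, neither switch of a block is skipped with probability at least $1/9$. Hence any $p$ specified consecutive blocks all contain a skipped switch with probability at most $(8/9)^p$. This proves the required property almost surely for each fixed $x_1$.

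For fixed $\xi$, the iterates are Borel functions of $x_1$. Since each skipping event involves only finitely many coordinates of $\xi$, it is Borel in $\Omega\times\Xi$. Fubini's theorem completes the proof. ∎

**Theorem 4.1.** *Let $\mathcal M$ be a complete connected Riemannian surface with positive injectivity radius, and let $V\subset\mathcal M$ be nonempty and open. Fix a Borel rule for ties in the exact method of Section 2. There are $f^{(1)},f^{(2)}\in C^\infty(\mathcal M)$ and a compact sublevel set $\Omega\subset V$ of $f=\max(f^{(1)},f^{(2)})$, with nonempty interior, such that:*

1. *Every sublevel set of $f$ contained in $\Omega$ is geodesically convex. The function $f$ has a unique global minimizer $x_*$, and this is its only stationary point in $\Omega$.*
2. *For almost every $x_1\in\Omega$, the run is infinite, $\lim_k f(x_k)>f(x_*)$, and the iterates have exactly four cluster points. None of them is stationary.*

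*For the Euclidean plane there is also a coercive such $f$ for which both assertions hold with $\Omega$ replaced by $\mathbb R^2$.*

*Proof.* Take $U\subset V$, choose $\xi$ as in Lemma 4.3, and put $f=f_\xi$. The first assertion follows from the construction and Section 2.

Let $x_1\ne x_*$ have the property in Lemma 4.3. Suppose that $\inf_kh(x_k)=0$, which includes termination at $x_*$. Choose $n$ with $q^n<h(x_1)$ such that neither switch of block $n$ is skipped. The first iterate in $C_{q^n}$ then has $h\in q^n(s_1,1]$. The first iterate in $C_{q^ns_2}$ comes later and has $h\in q^n(s_3,s_2]$. Lemma 4.2(b) gives a contradiction.

Thus the run is infinite, and $f(x_k)$ decreases to some $z_\infty>0$. The subgradients are bounded on $\Omega$, so (2.2) gives $\|d_k\|\to\infty$. Apply Section 3.3 with $Z_0=[z_\infty,f(x_1)]$. Eventually all iterates are vertices, and the run visits the four vertices cyclically, with finitely many null steps at each visit. Its cluster points are therefore exactly the vertices of $\{f\le z_\infty\}$. By (2.4), they are not stationary.

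In $\mathbb R^2$, continue the nest by concentric squares for all $s\ge1$. Take $\psi_0$ positive on $(q,\infty)$ and equal to $1$ for large arguments. The resulting objective is coercive. The decomposition of $F_0$ uses a locally finite partition of unity and omits the requirement outside $C_{5/2}$. The remaining arguments apply unchanged, with $\mathbb R^2$ in place of $\Omega$. ∎

**Corollary 4.1.** *On the unit sphere $S^2\subset\mathbb R^3$, the inclusion (1.1) fails for the function of Theorem 4.1 from almost every starting point in $\Omega$. Hence [16, Theorem 4.2] is false for the exact method with the exponential map and parallel transport.*

*Proof.* Let $x\in\Omega\setminus\{x_*\}$ and $g\in\partial f(x)$. Then $g$ is a nonzero outer normal to a convex sublevel set with $x_*$ in its interior. The geodesic from $x$ to $x_*$ has initial direction $x_*-\langle x_*,x\rangle x$, and $\langle g,x\rangle=0$. Thus $\langle g,x_*\rangle<0$. Every convex combination of subgradients at the four cluster points satisfies the same strict inequality, so none is zero. ∎

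The proof in [16] uses an estimate $\|\mathcal T_{x_i\to x_k}\tilde g_i-\tilde g_k\|\le\varepsilon$ for all sufficiently late indices $i\le k$. That estimate does not follow from upper semicontinuity of the subdifferential.

**Corollary 4.2.** *Let $\mathcal M=\mathbb R^D$ or $S^D$, with $D\ge3$, and let the exact line search take the admissible step of least absolute value. There is a maximum of two $C^\infty$ functions with a compact sublevel set $\hat\Omega$, of nonempty interior, in which every stationary point is a global minimizer. From almost every point of $\hat\Omega$, the run has exactly four cluster points, none of them stationary.*

*Proof.* Write points as $(v,y)$, with $y\in\mathbb R^{D-1}$ and with $v\in\mathbb R$ or $v\in\mathbb R^2$, respectively. Construct $f(v,b)$ on $\mathbb R^2$ or $S^2$ using a ball $U\subset\{b>0\}$ whose diameter is less than its distance from $\{b=0\}$. Both smooth pieces are constant near $\{b=0\}$. Hence $\hat f(v,y)=f(v,\|y\|)$ is a maximum of two smooth functions. Put $\hat\Omega=\{(v,y):(v,\|y\|)\in\Omega\}$.

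For each unit vector $e$, the surface $\{(v,be)\}$ is totally geodesic, and all subgradients of $\hat f$ at its points are tangent to it. The shortest admissible step cannot reach the reflected copy of $\Omega$. Each run for $\hat f$ in $\hat\Omega$ is therefore a copy of a run for $f$. Apply Theorem 4.1 and integrate in polar coordinates. ∎

**Remark 4.1.** (1) Two smooth pieces are the fewest possible. For a smooth objective, $\langle\operatorname{grad}f(x_k),\eta_k\rangle=-\|\eta_k\|^2$. On a compact sublevel set, minimizing along the search geodesic therefore lowers $f$ by at least a constant times $\|\eta_k\|^2$. If the gradients stayed away from zero, (2.2) would make the sum of these decreases infinite. This is Zoutendijk's argument [19].

(2) For objectives carrying a nest that shrinks to $x_*$, "almost every" cannot be replaced by "every nonoptimal". A point of a level curve nearest to $x_*$ is not a vertex, and its gradient is tangent to the geodesic from $x_*$. The run from that point reaches $x_*$ in one step.

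(3) In the failing runs, $\|\eta_k\|\to0$. A stopping test on $\|\eta_k\|$ with any positive tolerance is therefore met at a nonstationary point.

## 5 Conclusions

For the conjugate subgradient method with exact line search, the assumption of a unique cluster point cannot be replaced by random initialization. This remains so for a maximum of two smooth functions that is quasiconvex on the relevant sublevel set and has one stationary point there. The obstruction exists on every complete surface with positive injectivity radius, and on the sphere it also rules out the convex hull conclusion (1.1). We make no claim about convex or semialgebraic objectives, or about inexact line searches. The barriers rely on the monotone growth of $\|d_k\|$, so the argument does not apply to restarted versions of the method.
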